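\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{{\rm D}_{\rm KL}}
\newcommand{\hR}{\widehat{R}}

\title{Sharp Thresholds for Inductive Generalization of\\ Graph Convolutional Networks on Arbitrary Growing Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph convolutional networks (GCNs) are often trained on the nodes that have arrived so far and applied to the nodes that arrive next. Existing guarantees for this task assume a random graph model or weak dependence, or contain discrepancy terms that need not vanish. We determine when generalization is possible without such assumptions. The graph, arrival order, features and labels are arbitrary, and the learner chooses the time of the split and the size of the test batch. For graphs with $n$ nodes and average degree $d$, we prove that one-layer GCNs always generalize, whereas GCNs of any fixed depth $k\ge2$ generalize on all such graphs if and only if $d=n^{o(1)}$. Under mean aggregation the condition is $\log d=o((\log n)^{1/k})$, so every added layer strictly narrows the admissible topologies. The positive results are PAC-Bayesian. The lower bounds hold against every adaptive learner, and they identify the minimax error of forecasting the test risk in both of the latter cases. The main tool is a bound, derived from Hardy's inequality, on the total distance that node representations travel while a graph grows.
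\end{abstract}

\section{Introduction}

Graph neural networks compute the representation of a node by repeatedly aggregating over its neighbors. Two standard choices are the symmetric normalization of GCNs \citep{Kipf2017} and mean aggregation \citep{Hamilton2017}. In citation, transaction and social networks, the graph keeps growing after a model has been trained, and models are accordingly evaluated on chronological splits \citep{Hu2020}. A growing graph differs from an ordinary data stream in one basic respect: each arrival changes the predictions on earlier data points.

Much of the generalization theory for node classification is transductive and concerns a fixed graph \citep{Oono2020,Esser2021,Tang2023}. Inductive results are available for many independent training graphs \citep{Vasileiou2025} and for a single latent position graph \citep{Keriven2026}. Our starting point is the work of \citet{Tang2025}, who treat the nodes of one graph as a dependent, non-stationary sequence and give PAC-Bayesian bounds for the next node. Their bounds involve mixing matrices, discrepancies in the style of \citet{Kuznetsov2015}, and the distance between the newcomer's connections and those of a random old node. For two layers, a further term $\|\hat A\|_{\rm F}^2/n$ appears, where $\hat A$ is the normalized adjacency matrix. They infer that a second layer calls for stronger conditions on the topology, and ask for results that cover more general graphs and dependencies. Since this inference compares two upper bounds, it leaves open whether depth really restricts the growing graphs on which generalization is possible.

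In this work, we answer that question for chronological splits, at every fixed depth and with no probabilistic assumption. Nothing can be guaranteed for arbitrary data at a prescribed split, so we use the selective protocol of \citet{Drucker2013} and \citet{Qiao2019}, in which the learner chooses a time $t$ and a horizon $m$. Our upper bounds make this choice at random, without looking at the data. The table gives the optimal mean squared error for forecasting the risk of a depth-$k$ network on the next $m$ nodes. The conditions in its last column also characterize when the best network in a finite class can be learned.

\begin{center}
\begin{tabular}{lll}
\toprule
Network & Mean squared error & The error vanishes\\
\midrule
GCN, $k=1$ & $O(\sqrt{\log d}/\log n)$ & on every graph\\
GCN, $k\ge2$ & $\Theta(\log d/\log n)$ & iff $d=n^{o(1)}$\\
Mean aggregation, $k\ge1$ & $\Theta(\min\{1,(\log d)^k/\log n\})$ & iff $\log d=o((\log n)^{1/k})$\\
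\bottomrule
\end{tabular}
\end{center}

Thus the separation between one and two GCN layers is real, and further GCN layers leave the threshold unchanged. The logarithm in the denominator is unavoidable for arbitrary data, even without edges \citep{Qiao2019}.

We build on two lines of work. From selective prediction and learning \citep{Drucker2013,Qiao2019,Qiao2021} we take the telescoping of a concave potential over scales, two exponential weights learners, and a martingale on a binary tree. In those papers a loss is fixed once its data point has arrived. In dynamic algorithms, \citet{Jayaram2024} showed that maintaining PageRank under insertions in a directed graph costs, in effect, a factor $\log n$ for each step of the random walk. Our hard instance for mean aggregation adapts their tree to simple undirected graphs. The new ingredients here are drift bounds that are polylogarithmic in the \emph{average} degree, the collapse to a single logarithm under symmetric normalization, and constructions that turn drift into unpredictability at all times and horizons simultaneously.

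Section~\ref{sec:pre} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:dis} discusses what remains open. The appendix contains all proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations of Growing Graphs and Networks}

We write $[n]=\{1,\dots,n\}$ and $(s,t]=\{s+1,\dots,t\}$. An interval is dyadic if it has the form $(j2^i,(j+1)2^i]$. Absolute values of matrices and inequalities between vectors are taken entrywise. Constants $c_k,C_k>0$ depend only on $k$.

Let $G$ be a simple undirected graph on $[n]$, with $n\ge4$. Node $v$ arrives at time $v$ with features $x_v$, a label $y_v$, and its edges to earlier nodes. The graph $G_t$ at time $t$ is therefore the subgraph induced by $[t]$. We add a self-loop at every node and count it once in the degree $d_v$. Throughout, $d\in[2,n]$ is an upper bound on the final average degree $n^{-1}\sum_v d_v$. The maximum degree is unrestricted.

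For $\alpha\in\{1/2,1\}$, the aggregation matrix has entries
\[
A_{vu}=d_v^{-\alpha}d_u^{-(1-\alpha)}\quad\text{if $u=v$ or $u$ is adjacent to $v$},
\]
and zeros elsewhere. The case $\alpha=1/2$ is the GCN and $\alpha=1$ is mean aggregation. We write $A_t$ for the matrix of $G_t$. A depth-$k$ network with parameter $w\in\W$ computes
\[
h^0_v=x_v,\qquad h^j_v=\phi_{w,j}\Big(h_v^{j-1},\ \sum_u(A_t)_{vu}h_u^{j-1}\Big),\qquad f_w(v;G_t)=h^k_v .
\]
This form allows biases, skip connections and arbitrary widths.

\subsection{Problem Setting}

For a split time $t$ and a horizon $m$, the training and test risks are
\[
\hR_{t,m}(w)=\frac1m\sum_{v\in(t-m,t]}\ell(f_w(v;G_t),y_v),\qquad
R_{t,m}(w)=\frac1m\sum_{v\in(t,t+m]}\ell(f_w(v;G_{t+m}),y_v).
\]
The training risk uses only what is known at time $t$. The test nodes are unseen at that time, and they are classified in the graph that exists once they have arrived.

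A \emph{selective learner} watches the graph, features and labels being revealed. At a time $t<n$ of its choice, it announces a horizon $m\le n-t$. It also announces either a forecast of $R_{t,m}(w)$ for a given $w$, or a network to use on the test batch. It may be randomized and adaptive. The data are fixed in advance. Our upper bounds hold for every realization, and hence under every joint law of edges, features and labels.

One could instead compare a single newcomer with the whole training graph, as \citet{Tang2025} do. When the newcomer uses its actual row of the aggregation matrix, that gap fails to vanish even for independent data and a fixed network.

\begin{proposition}\label{prop:age}
Consider any graph on the positive integers in which each node has at most $\Delta$ neighbors and each node except the first has an earlier neighbor. Let the $x_v$ be independent uniform signs, $y_v=-x_v$, $f(v;G_t)=(A_tx)_v$, and $\ell(\hat y,y)=\frac12-\frac{y\hat y}{2(\Delta+1)}$. Then
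\[
\limsup_{n\to\infty}\E\big[R_{n,1}-\hR_{n,n}\big]\ge\frac1{2\Delta(\Delta+1)^2}.
\]
\end{proposition}

The cause is that old nodes have had time to collect neighbors. This is why we compare batches of the same age.

\subsection{Assumptions}

We assume only boundedness and Lipschitz continuity. Both assumptions are in force from now on.

\begin{assumption}\label{as:net}
We have $\|x_v\|\le1$, $\|\phi_{w,j}(0,0)\|\le1$, and
$\|\phi_{w,j}(a,b)-\phi_{w,j}(a',b')\|\le\|a-a'\|+\|b-b'\|$.
\end{assumption}

\begin{assumption}\label{as:loss}
The loss takes values in $[0,1]$ and is $L$-Lipschitz in its first argument. The risks are measurable in $w$.
\end{assumption}

The unit constants are a normalization. If they are replaced by $c\ge1$, dividing $h^j$ by $c^{j+1}$ restores Assumption~\ref{as:net} and replaces $L$ by $c^{k+1}L$.

\section{Main Results}\label{sec:main}

\subsection{PAC-Bayesian Bounds for Arbitrary Growing Graphs}

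The graph enters our bounds through one quantity, the \emph{drift}
\[
\V=\frac1n\sum_{v=1}^n\sum_{s=v+1}^n\delta_v(s),\qquad
\delta_v(s)=\sup_{w\in\W}\|f_w(v;G_s)-f_w(v;G_{s-1})\| .
\]
It bounds the distance that the representation of an average node travels during its lifetime.

Let $\M$ be the set of powers of two in $[1,n/4]$. Given $m\in\M$, let $\E_t$ denote the average over $t\in\{m,\dots,n-m\}$. Let $\E_{m,t}$ also average over $m\in\M$.

\begin{theorem}\label{thm:pac}
Let $P$ be a prior on $\W$, let $\lambda>0$, and let ${\rm d}Q_{t,m}\propto e^{-\lambda\hR_{t,m}}{\rm d}P$ be the Gibbs posterior. For every graph, features and labels,
\begin{equation}\label{eq:gap}
\sum_{m\in\M}\E_t\Big[\big(\E_{Q_{t,m}}[R_{t,m}-\hR_{t,m}]\big)^2\Big]\le300(1+\lambda)(1+L\V),
\end{equation}
and
\begin{equation}\label{eq:oracle}
\E_{m,t}\E_{Q_{t,m}}[R_{t,m}]\le\E_{m,t}\inf_Q\Big\{\E_Q[R_{t,m}]+\frac{\KL(Q\|P)}\lambda\Big\}+\frac{66(1+\lambda)(1+L\V)}{|\M|}.
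\end{equation}
For each fixed $w$,
\begin{equation}\label{eq:fixed}
\sum_{m\in\M}\E_t\Big[\big(R_{t,m}(w)-\hR_{t,m}(w)\big)^2\Big]\le16(1+L\V).
\end{equation}
\end{theorem}

By Eq.~\eqref{eq:fixed}, at most $16(1+L\V)/\varepsilon^2$ horizons in $\M$ have a root mean square gap above $\varepsilon$, however large the graph becomes. At a random horizon the mean squared gap is $O((1+L\V)/\log n)$. The comparator in Eq.~\eqref{eq:oracle} is chosen in hindsight for the test batch itself.

Training on several past batches, as in the hybrid algorithm of \citet{Qiao2021}, reduces the cost of $\lambda$ to a logarithm.

\begin{theorem}\label{thm:hybrid}
For every prior $P$ and $\lambda\ge2$, there is a selective learner whose output $(t,m,W)$ satisfies, on all data,
\[
\E[R_{t,m}(W)]\le\E\inf_Q\Big\{\E_Q[R_{t,m}]+\frac{\KL(Q\|P)+1}\lambda\Big\}+\frac{C(1+L\V)\log\lambda}{\log n},
\]
where $C$ is a universal constant.
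\end{theorem}

For example, if $L\V$ is bounded, a uniform prior gives vanishing excess risk for networks described by $n^{o(1)}$ bits. It remains to bound the drift.

\subsection{Generalization Bounds for One-Layer GCN}

\begin{theorem}\label{thm:one}
For the one-layer GCN, $\V\le1+4\sqrt{\ln d}$. Consequently, on every graph and for every arrival order,
\[
\E_{m,t}\Big[\big(\E_{Q_{t,m}}[R_{t,m}-\hR_{t,m}]\big)^2\Big]\le\frac{C(1+\lambda)(1+L)}{\sqrt{\log n}} .
\]
\end{theorem}

The square root reflects the asymmetry between the two ends of a new edge. The older end passes through many different degrees, while the newcomer receives all its initial edges at once. It is this square root that keeps the drift below $\log n$ on dense graphs.

\subsection{Generalization Bounds for Deep Networks}

\begin{theorem}\label{thm:deep}
For every depth $k$, every graph and every arrival order,
\[
\V\le3\cdot6^k\,(1+\ln d)\quad\text{for the GCN},\qquad
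\V\le6\cdot3^k\,(1+\ln d)^k\quad\text{for mean aggregation}.
\]
\end{theorem}

Summing the worst-case effect of each edge would only give $\V=O_k(d)$. The proof instead dominates the aggregations at all times by a single averaging operator on half-edges. By Hardy's inequality, this operator has norm at most $p/(p-1)$ on $\ell^p$. Symmetric normalization leads to $\ell^2$, where a layer costs a constant factor. Mean aggregation leads to $\ell^1$, where a layer costs a logarithm.

The proof inserts edges one at a time, so it also allows new edges between old nodes. The bound for mean aggregation extends, with a different constant, to softmax attention with bounded Lipschitz scores. See the end of Appendix~\ref{app:deep}.

\subsection{Lower Bounds and Sharp Thresholds}

Put
\[
V_k(d)=\begin{cases}(1+\ln d)^{1/2}&\text{for the GCN with }k=1,\\ 1+\ln d&\text{for the GCN with }k\ge2,\\ (1+\ln d)^k&\text{for mean aggregation.}\end{cases}
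\]
By the preceding results, the risk of a fixed network can be forecast with mean squared error at most $C_k(1+L)\min\{1,V_k(d)/\ln n\}$. In the last two cases no method does better, even if it chooses the split after inspecting the data.

\begin{theorem}\label{thm:lower}
Consider the GCN with $k\ge2$, or mean aggregation with $k\ge1$. There are a constant $d_k$, a loss with $L=1$, and a class $\W=\{-1,1\}$ of two depth-$k$ networks such that the following holds whenever $d_k\le d\le n$.
\begin{enumerate}
\item[(i)] For every selective learner, there are data on $n$ nodes with average degree at most $d$ on which its forecast $\widetilde R$ satisfies
\[
\E\big[(\widetilde R-R_{t,m}(1))^2\big]\ge c_k\min\{1,V_k(d)/\ln n\}.
\]
\item[(ii)] Suppose $V_k(d)\ge\rho\ln n$ with $\rho>0$. For every selective learner, there are such data on which its network $W$ satisfies
\[
\E\big[R_{t,m}(W)-\min_wR_{t,m}(w)\big]\ge c(k,\rho)>0 .
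\]
\end{enumerate}
\end{theorem}

For $d<d_k$ the upper bound has order $1/\log n$. This is already optimal on edgeless graphs, since \citet{Qiao2019} prove a lower bound of that order for selectively forecasting the mean of a bounded sequence.

\begin{corollary}\label{cor:threshold}
Fix the depth and the normalization, and let $2\le d(n)\le n$. The following are equivalent, where the errors are worst-case over data on $n$ nodes with average degree at most $d(n)$.
\begin{enumerate}
\item[(a)] For every loss and every fixed network, the test risk can be forecast with vanishing mean squared error.
\item[(b)] For every loss and every finite class of networks, some selective learner has vanishing expected excess risk.
\item[(c)] $V_k(d(n))=o(\log n)$.
\end{enumerate}
\end{corollary}

At average degree $n^{0.01}$, for instance, one-layer GCNs generalize and two-layer GCNs can fail. At average degree $\exp((\ln n)^{1/k})$ with $k\ge2$, mean aggregation generalizes with $k-1$ layers and can fail with $k$, while GCNs of every fixed depth generalize.

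The failure at the second GCN layer has a simple mechanism. Symmetric normalization damps the message from a new hub to a node of much smaller degree. It does not damp a two-step message between two low-degree nodes through that hub. A small fraction of newcomers can therefore overwrite the second-layer representations of most old nodes, and can do so on the order of $\log d$ times.

\section{Discussion and Conclusion}\label{sec:dis}

We have characterized, in terms of average degree, when fixed-depth GCNs and mean aggregation networks generalize under a selective chronological split. Three questions remain.
\begin{itemize}
\item \textbf{The one-layer rate.} For the one-layer GCN, our results place the minimax squared error between $1/\log n$ and $\sqrt{\log d}/\log n$. This settles consistency, but we have not determined the exact rate when $d\to\infty$.
\item \textbf{Depth and deletions.} Our constants grow with $k$, and we have not located the thresholds for depth growing with $n$. Theorems~\ref{thm:pac} and~\ref{thm:hybrid} remain valid when edges are deleted, but the drift bounds use the monotonicity of degrees.
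\item \textbf{Prescribed horizons.} Our guarantees concern most horizons, and their logarithmic rates are the price of arbitrary data. They complement the bounds of \citet{Tang2025}, which concern one prescribed newcomer. It would be useful to find mild conditions on the growth that give polynomial rates at a given horizon.
\end{itemize}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:age}}

Let $d_v(t)$ be the degree of $v$ in $G_t$. For both normalizations, the expected loss of $v$ in $G_t$ is $\frac12+\frac1{2(\Delta+1)d_v(t)}$. Put $a_v=1/d_v(v)$. Each edge lowers the reciprocal degree of its older endpoint by at least $c=1/(\Delta(\Delta+1))$, and $G_n$ has at least $n-1$ edges. Hence
\[
2(\Delta+1)\,\E[R_{n,1}-\hR_{n,n}]=a_{n+1}-\frac1n\sum_{v\le n}\frac1{d_v(n)}\ge a_{n+1}-\frac1n\sum_{v\le n}a_v+\frac{c(n-1)}n .
\]
The upper limit of a bounded sequence is at least that of its running averages. The right side therefore has upper limit at least $c$.\qed

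\subsection{Proof of Theorem~\ref{thm:pac}}

We regard risks as measurable functions $\W\to[0,1]$. For a functional $\Psi$ on such functions, put
\[
J_\Psi(a,b)=\Psi\Big(\frac{a+b}2\Big)-\frac{\Psi(a)+\Psi(b)}2 .
\]

\begin{lemma}\label{lem:tel}
If $\Psi$ takes values in $[0,1]$ and is $\kappa$-Lipschitz in the supremum norm, then
\[
\sum_{m\in\M}\sum_{t=m}^{n-m}J_\Psi(\hR_{t,m},R_{t,m})\le n\big(\tfrac32+\kappa L\V\big).
\]
\end{lemma}

\begin{proof}
We have $R_{t,m}=\hR_{t+m,m}$. Merging two adjacent batches changes only the graph in which the older one is evaluated, so
\[
\Big\|\hR_{t+m,2m}-\frac{\hR_{t,m}+R_{t,m}}2\Big\|_\infty\le\epsilon_{t,m}:=\frac L{2m}\sum_{v\in(t-m,t]}\ \sum_{s\in(t,t+m]}\delta_v(s).
\]
Let $S_m=\sum_{t=m}^n\Psi(\hR_{t,m})$. The sums of $\Psi(\hR_{t,m})$ and of $\Psi(R_{t,m})$ over $m\le t\le n-m$ each omit $m$ terms of $S_m$. Thus
\[
\sum_tJ_\Psi(\hR_{t,m},R_{t,m})\le S_{2m}-S_m+m+\kappa\sum_t\epsilon_{t,m}.
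\]
The first three terms sum over $\M$ to at most $n+n/2$.

Fix $v<s$ and put $u=s-v$. The term $\delta_v(s)$ occurs in $\epsilon_{t,m}$ for at most $(\min\{u,2m-u\})_+$ values of $t$. If $m_0$ is the least power of two with $m_0\ge u$, then
\[
\sum_{m\in\M}\frac{(\min\{u,2m-u\})_+}{2m}\le\frac{m_0-u}{m_0}+\frac u{m_0}=1 .
\]
Here the first term comes from $m=m_0/2$ and the second from $m\ge m_0$. Hence $\sum_{m,t}\epsilon_{t,m}\le Ln\V$.
\end{proof}

Consider the free energy
\begin{equation}\label{eq:F}
F(a)=-\frac1\lambda\ln\E_P[e^{-\lambda a}]=\inf_Q\Big\{\E_Q[a]+\frac{\KL(Q\|P)}\lambda\Big\}.
\end{equation}
The infimum is attained at the Gibbs measure ${\rm d}Q_a\propto e^{-\lambda a}{\rm d}P$. The functional $F$ is concave and $1$-Lipschitz, with values in $[0,1]$. Write $a=\hR_{t,m}$ and $b=R_{t,m}$.

The functional $\Psi=1-(1-F)^2$ is $2$-Lipschitz. Since $F$ is concave and $z\mapsto1-(1-z)^2$ increases on $[0,1]$, we have $J_\Psi(a,b)\ge(F(a)-F(b))^2/4$. Each $m\in\M$ has at least $n/2$ split times. Lemma~\ref{lem:tel}, applied to $\Psi$ and to $F$, therefore gives
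\begin{equation}\label{eq:two}
\sum_m\E_t\big[(F(a)-F(b))^2\big]\le16(1+L\V),\qquad\sum_m\E_t[J_F(a,b)]\le3(1+L\V).
\end{equation}
Taking $P$ to be a point mass proves Eq.~\eqref{eq:fixed}.

Next we use a self-concordance argument, following \citet{Qiao2021}. Let $g(s)=F(a+s(b-a))$ and $\nu=-g''$. Then $\nu(s)$ is $\lambda$ times the variance of $b-a$ under $Q_{a+s(b-a)}$, and $\nu'(s)$ is $-\lambda^2$ times its third central moment. Hence $|\nu'|\le2\lambda\nu$. By Taylor's formula,
\begin{align*}
\beta&:=\E_{Q_a}[b-a]-F(b)+F(a)=\int_0^1(1-s)\nu(s)\,{\rm d}s,\\
2J_F(a,b)&=\int_0^1\min\{s,1-s\}\nu(s)\,{\rm d}s .
\end{align*}
Let $s_0=1/(4+4\lambda)$. On $[0,s_0]$ we have $\nu(s)\le e^{1/2}\nu(s+s_0)$, and on $[s_0,2s_0]$ we have $\min\{s,1-s\}\ge s_0$. On $[s_0,1]$ we have $1-s\le\min\{s,1-s\}/s_0$. It follows that
\[
\beta\le\frac{2(1+e^{1/2})}{s_0}J_F(a,b)\le22(1+\lambda)J_F(a,b),
\]
and so $\sum_m\E_t[\beta]\le66(1+\lambda)(1+L\V)$.

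Since $0\le\beta\le2$, we have $(\E_{Q_a}[b-a])^2\le2(F(b)-F(a))^2+4\beta$. Together with Eq.~\eqref{eq:two}, this proves Eq.~\eqref{eq:gap}. Finally, $\E_{Q_a}[a]\le F(a)$ gives $\E_{Q_a}[b]\le F(b)+\beta$, which proves Eq.~\eqref{eq:oracle}.\qed

\subsection{Proof of Theorem~\ref{thm:hybrid}}

Let $K=\lfloor\log_2n\rfloor$ and $\Delta=\lceil2\log_2\lambda\rceil$. We may assume $\Delta\le K/2$, since otherwise the bound is trivial. For an interval $I=(t,t+m]$, write $R_I=R_{t,m}$.

The learner draws $j$ uniformly from $\{0,\dots,K-\Delta\}$, and then a uniform dyadic interval $J\subseteq[2^K]$ of length $2^{j+\Delta}$. It splits $J$ into consecutive intervals $I_1,\dots,I_{2^\Delta}$ of length $2^j$ and draws a uniform index $i$. Its test batch is $I_i$, and it samples $W$ from
\[
{\rm d}Q_i\propto\exp\Big(-\eta\sum_{l<i}R_{I_l}\Big){\rm d}P,\qquad\eta=\lambda2^{-\Delta}.
\]
Hoeffding's lemma gives $\ln\E_{Q_i}[e^{-\eta R_{I_i}}]\le-\eta\,\E_{Q_i}[R_{I_i}]+\eta^2/8$. Summing over $i$, with $F$ as in Eq.~\eqref{eq:F},
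\[
2^{-\Delta}\sum_i\E_{Q_i}[R_{I_i}]\le F\Big(2^{-\Delta}\sum_iR_{I_i}\Big)+\frac1{8\lambda}.
\]
Let $e_j(v)$ be the right endpoint of the dyadic interval of length $2^j$ containing $v$. The first term on the right is at most
\[
F(R_J)+\frac L{|J|}\sum_{v\in J}\ \sum_{s\in(e_j(v),e_{j+\Delta}(v)]}\delta_v(s).
\]
Each pair $(v,s)$ occurs for at most $\Delta$ values of $j$. After averaging over $J$ and summing over $j$, the last term thus contributes at most $\Delta Ln\V/2^K\le2\Delta L\V$.

Let $o_j\in[0,1]$ be the average of $F(R_I)$ over dyadic intervals $I\subseteq[2^K]$ of length $2^j$. Then $\sum_j(o_{j+\Delta}-o_j)\le\Delta$. Given $j$, the test batch is uniform among these intervals. Hence
\[
\E\big[R_{I_i}(W)-F(R_{I_i})\big]\le\frac{\Delta(1+2L\V)}{K-\Delta+1}+\frac1{8\lambda},
\]
and Eq.~\eqref{eq:F} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:one}}

Regard nodes that have not arrived as isolated. For one layer, $\delta_v(s)\le\sum_u|A_s-A_{s-1}|_{vu}$. Each diagonal entry is nonincreasing in time and has total variation at most $1$. For an edge $\{u,v\}$ with $u<v$, the two corresponding entries jump from $0$ to $(d_u(v)d_v(v))^{-1/2}$ at time $v$ and are nonincreasing afterwards. By the Cauchy--Schwarz inequality, with sums over edges $u<v$,
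\[
n\V\le n+4\sum\frac1{\sqrt{d_u(v)d_v(v)}}\le n+4\Big(\sum\frac1{d_v(v)}\Big)^{1/2}\Big(\sum\frac1{d_u(v)}\Big)^{1/2}.
\]
Node $v$ brings $d_v(v)-1$ edges, so the first sum is at most $n$. For fixed $u$, the numbers $d_u(v)$ are distinct elements of $\{2,\dots,d_u(n)\}$. The second sum is therefore at most $\sum_u\ln d_u(n)\le n\ln d$. This proves the drift bound. The second claim follows from Eq.~\eqref{eq:gap} with $d=n$.\qed

\subsection{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

Start with $n$ isolated nodes and insert the edges one at a time in their order of arrival, breaking ties arbitrarily. By the triangle inequality, $n\V$ is at most the sum, over insertions and nodes, of the largest change in the output over $w\in\W$. Put $\Lambda=1+\ln d$.

\paragraph{Step 1: one insertion.}
Suppose the edge $\{y,z\}$ is inserted, and let primes denote quantities after the insertion. By Assumption~\ref{as:net} and induction, the vector $(\|h_v^j\|)_v$ is at most $(2I+A)^j\one$. The vector $\epsilon^j=(\sup_w\|{h'}^j_v-h^j_v\|)_v$ then satisfies $\epsilon^0=0$ and
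\begin{equation}\label{eq:rec}
\epsilon^j\le(I+A')\epsilon^{j-1}+|A'-A|(2I+A)^{j-1}\one .
\end{equation}
Unrolling this recursion bounds $\one^\top\epsilon^k$ by a fixed nonnegative combination of the numbers
\[
\tau_{ij}=\one^\top(A')^i\,|A'-A|\,A^j\one,\qquad i+j\le k-1 .
\]
The coefficients sum to $\sum_{j=1}^k2^{k-j}3^{j-1}\le3^k$. Thus
\begin{equation}\label{eq:reduce}
n\V\le3^k\max_{i+j\le k-1}\ \sum_{\text{insertions}}\tau_{ij}.
\end{equation}

Let $D$ be the diagonal degree matrix and $\Pi$ the transition matrix of the simple random walk, including the loops. Then $A=D^{1-\alpha}\Pi D^{-(1-\alpha)}$ and $A^\top=D^\alpha\Pi D^{-\alpha}$. Put
\[
\xi=(\Pi')^i(D')^{-\alpha}\one,\qquad\zeta=\Pi^jD^{-(1-\alpha)}\one,\qquad c_{vu}=(d'_v)^\alpha|A'_{vu}-A_{vu}|\,d_u^{1-\alpha},
\]
so that $\tau_{ij}=\sum_{v,u}\xi_vc_{vu}\zeta_u$. For the two new entries, $c_{vu}\le1$. For an entry that was already nonzero,
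\[
c_{vu}=\Big(\frac{d'_v}{d_v}\Big)^\alpha-\Big(\frac{d_u}{d'_u}\Big)^{1-\alpha}\le\frac{\one\{v\in\{y,z\}\}}{d_v}+\one\{\alpha<1\}\frac{\one\{u\in\{y,z\}\}}{d'_u}.
\]
Therefore
\begin{equation}\label{eq:tau}
\tau_{ij}\le\sum_{(v,u)\in\{(y,z),(z,y)\}}\Big(\xi_v\zeta_u+\xi_v(\Pi\zeta)_v+\one\{\alpha<1\}(\Pi'\xi)_v\zeta_v\Big).
\end{equation}

\paragraph{Step 2: a maximal inequality on half-edges.}
Let $\Omega=\{(v,r):1\le r\le d_v(n)\}$, so $|\Omega|\le nd$. The pair $(v,r)$ denotes the $r$-th edge acquired by $v$, with the loop first. Let $\iota$ be the involution of $\Omega$ that exchanges the two ends of each edge and fixes the loops. Define
\[
\Phi_i(v,r)=\max\,(\Pi^iD^{-\alpha}\one)_v,
\]
where the maximum is over all graphs in the insertion sequence in which $d_v\ge r$. In particular, $\Phi_0(v,r)=r^{-\alpha}$.

\begin{lemma}\label{lem:hardy}
For every $p>1$, we have $\|\Phi_{i+1}\|_{\ell^p(\Omega)}\le\frac p{p-1}\|\Phi_i\|_{\ell^p(\Omega)}$.
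\end{lemma}

\begin{proof}
Take a graph in the sequence with $d_v=r'\ge r$. The half-edges $\iota(v,1),\dots,\iota(v,r')$ are all present in it, so
\[
(\Pi^{i+1}D^{-\alpha}\one)_v\le\frac1{r'}\sum_{s\le r'}\Phi_i(\iota(v,s)).
\]
Let $a_1\ge a_2\ge\cdots$ be the decreasing rearrangement of $(\Phi_i(\iota(v,s)))_{s\le d_v(n)}$. An average of at least $r$ of these numbers is at most the average of the $r$ largest. Hence $\Phi_{i+1}(v,r)\le r^{-1}\sum_{s\le r}a_s$. Hardy's inequality \citep[Theorem~326]{Hardy1952} states that every nonnegative sequence satisfies
\[
\sum_r\Big(\frac1r\sum_{s\le r}a_s\Big)^p\le\Big(\frac p{p-1}\Big)^p\sum_sa_s^p .
\]
Sum over $v$ and use that $\iota$ is a bijection.
\end{proof}

\paragraph{Step 3: the GCN.}
Let $\alpha=1/2$. Then $\|\Phi_0\|_2^2\le\sum_v(1+\ln d_v(n))\le n\Lambda$, so $\|\Phi_i\|_2\le2^i\sqrt{n\Lambda}$. Suppose the inserted edge has half-edges $(v,r)$ and $(u,r')$. The corresponding summand of Eq.~\eqref{eq:tau} is at most
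\[
\Phi_i(v,r)\Phi_j(u,r'-1)+\Phi_i(v,r)\Phi_{j+1}(v,r-1)+\Phi_{i+1}(v,r)\Phi_j(v,r-1).
\]
Over all insertions and both orientations, each of the six arguments takes each value in $\Omega$ at most once. The Cauchy--Schwarz inequality gives $\sum\tau_{ij}\le5\cdot2^{i+j}n\Lambda$. By Eq.~\eqref{eq:reduce}, $\V\le3\cdot6^k\Lambda$.

\paragraph{Step 4: mean aggregation.}
Let $\alpha=1$. Then $\zeta=\one$, and Eq.~\eqref{eq:tau} gives $\sum\tau_{ij}\le2\|\Phi_i\|_1$. Choose $p$ with $p/(p-1)=\Lambda$. Then $\|\Phi_0\|_p^p\le n\sum_{r\ge1}r^{-p}\le n\Lambda$. H\"older's inequality and Lemma~\ref{lem:hardy} give
\[
\|\Phi_i\|_1\le(nd)^{1/\Lambda}\Lambda^i(n\Lambda)^{1/p}\le e\,n\Lambda^{i+1}.
\]
Since $i\le k-1$, Eq.~\eqref{eq:reduce} yields $\V\le6\cdot3^k\Lambda^k$.\qed

\medskip
Softmax attention with bounded Lipschitz scores is a ratio of two neighborhood means. Their summands are bounded Lipschitz functions of $(h_v,h_u)$ on the bounded set of hidden states, and the denominator is bounded away from zero. Eq.~\eqref{eq:rec} then becomes $\epsilon^j\le C((I+\Pi')\epsilon^{j-1}+|\Pi'-\Pi|\one)$, and Step~4 applies unchanged.

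\subsection{Proof of Theorem~\ref{thm:lower}}

We construct random data in which newcomers overwrite the output of a typical node about $V_k(d)$ times. Each overwrite makes a different range of horizons unpredictable. We build the graph on all positive integers and restrict it to $[n]$.

\paragraph{Step 1: parameters, cells and links.}
Set
\[
q=64^k,\qquad T=64(4q)^k,\qquad\gamma=3^{-k}/2,\qquad d_k=q^{3k},\qquad r=\lfloor\ln d/\ln d_k\rfloor\ge1 .
\]
The number of \emph{stages} is $N=r$ for the GCN and $N=r^k$ for mean aggregation. In both cases $N\ge c_kV_k(d)$. Put
\[
H=\max\{\log_2T,\lceil(\log_2n)/N\rceil\},\qquad b_g=T\,2^{H(g-1)} .
\]
Then $b_g\ge T^g$ and $b_{N+1}\ge n$. For $g\in[N]$, the \emph{cells} of stage $g$ are the dyadic intervals of length $b_g$. Each cell $C$ carries a sign $z_C$, chosen in Step~3.

The \emph{class} of a node $v$ is the exponent of $2$ in $v$. Nodes of class $0$, the odd nodes, are \emph{targets}. The $k$ classes $k(g-1)+3,\dots,kg+2$ belong to stage $g$. For a cell $C$ of stage $g$ and $i\le kg+2$, define the group $U_i(C)$ as follows. If $i\le2$, it is the set of class-$i$ nodes in $C$. If class $i$ belongs to stage $g'$, it is the set of class-$i$ nodes in the translate $C+Tb_{g'}$. We have $|U_i(C)|=2^{-i-1}b_g$. Disjoint cells have disjoint groups, and the groups of a subcell of $C$ are contained in those of $C$.

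A \emph{link} of weight $\mu$ between classes $i$ and $i'$ in $C$ is a fixed simple biregular bipartite graph between $U_i(C)$ and $U_{i'}(C)$ with $\mu b_g$ edges. It adds $2^{i+1}\mu$ to the degree of each node in $U_i(C)$. We only use powers of two $\mu\le q^{kg}$. Such a graph exists because both group sizes divide $\mu b_g$, and their product is at least $\mu b_g$. Indeed,
\[
2^{i+i'+2}\mu\le2^{2kg+6}q^{kg}\le T^g\le b_g .
\]

\paragraph{Step 2: edges and features.}
All features not specified below are zero.

\emph{GCN.} Classes $1$ and $2$ have features $+1$ and $-1$, respectively. In each cell $C$ of stage $g$, build a chain of $k$ links of weight $q^g$. It starts at class $0$ and passes through the first $k-1$ classes of stage $g$. It ends at class $1$ if $z_C=1$, and at class $2$ otherwise.

\emph{Mean aggregation.} Identify the stages with the words in $[r]^k$, in lexicographic order. The empty prefix is assigned class $0$. Suppose a prefix $\omega$ of length $j\ge1$ first appears at stage $g$, and assign to it the $j$-th class of that stage. In every cell of stage $g$, link this class to the class of the parent prefix, with weight $q^{\omega_1+\dots+\omega_j}$. The exponent is at most $k+g-1\le kg$. For each cell $C$ of stage $g$, give the feature $z_C$ to its group whose class is that of the full $g$-th word.

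The link weights, summed over the stages, total at most $2kq^r$ in the first construction and $2(2q^r)^k$ in the second. Every edge of a link in a stage-$g$ cell $C$ has an endpoint in $C+Tb_g$. For the GCN this uses $k\ge2$. In particular, only cells contained in $[n]$ contribute edges to $G_n$. Its average degree is therefore at most $1$ plus twice the total weight, which is at most $q^{3kr}\le d$.

\begin{lemma}\label{lem:switch}
Let $g\in[N]$ and $(T+1)b_g\le s-v\le(T-1)b_{g+1}$. Let $C$ be the stage-$g$ cell containing $v$. For every choice of signs, the groups of $C$ together form a union of components of $G_s$, and
\[
z_C\,(A_s^kx)_u\ge\gamma\qquad\text{for every target }u\in C .
\]
\end{lemma}

\begin{proof}
All links of $C$ and its subcells are complete by time $\max C+Tb_g\le s$. A cell of stage $g'>g$ containing $C$ contributes no edge until after time $v+(T-1)b_{g'}\ge s$. No other cell has links touching the groups of $C$. This proves the first claim.

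For mean aggregation, consider a node in these groups whose class is that of a proper prefix of the $g$-th word. The weights of its links are distinct powers of $q$, and the heaviest leads to the next prefix. The remaining edges, including the loop, number at most $\frac1{q-1}+\frac1{2q}\le\frac2q$ times its degree in the heaviest link. A $k$-step random walk from $u$ thus reaches the group of the full word with probability at least $1-2k/q\ge3/4$. Since $|x|\le1$, we get $z_C(A_s^kx)_u\ge1/2$.

For the GCN, $(A_s^kx)_u=\E[\sqrt{d_u/d_X}\,x_X]$, where $X$ is the endpoint of the $k$-step random walk from $u$. Only walks that run straight along a chain end at a nonzero feature. We have $d_u=1+2\sum_{g'\le g}q^{g'}\in[2q^g,3q^g]$. The walk enters a chain of stage $g'$ with probability $2q^{g'}/d_u$, and each later step goes forward with probability at least $1/3$. At the end of that chain, $4q^{g'}\le d_X\le4d_u$.

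Stage $g$ therefore contributes a term of sign $z_C$ and size at least $\frac23\cdot3^{-(k-1)}\cdot\frac12=3^{-k}$. Stage $g'<g$ contributes at most $\sqrt{q^{g'}/d_u}\le q^{-(g-g')/2}$ in absolute value. The latter terms sum to at most $1/(8^k-1)\le3^{-k}/2$.
\end{proof}

\paragraph{Step 3: signs, labels and loss.}
We use the tree martingale of \citet{Qiao2019}. For each stage $g$, every dyadic interval of length $2^{2H}b_g$ is the root of a binary tree of dyadic subintervals, whose leaves are the stage-$g$ cells. Put $M=0$ at the root. Given the value at their parent, the children at depth $j$ independently take values in $\{\pm\sqrt{j/(2H)}\}$, with mean equal to that value. Let $z_C=M_C\in\{\pm1\}$ at the leaves. Different trees, of the same or different stages, are independent.

Given its parent, every non-root value has variance $1/(2H)$. Given its parent, every leaf takes each sign with probability at least $\frac12(1-\sqrt{1-1/(2H)})\ge1/(8H)$.

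The label of $v$ is $(a_v,\sigma_v)$. Here $a_v=1$ for targets and $a_v=0$ otherwise, and the $\sigma_v$ are uniform signs independent of everything else. For $w\in\{-1,1\}$, let
\[
f_w(v;G_s)=w\big((A_s^kx)_v,\,1\big),\qquad\ell(\hat y,(a,\sigma))=\frac12-\frac{a\operatorname{clip}(\hat y_1)+\sigma\operatorname{clip}(\hat y_2)}4,
\]
where $\operatorname{clip}$ is the projection onto $[-1,1]$. Assumptions~\ref{as:net} and~\ref{as:loss} hold with $L=1$. The second coordinate serves only to handle horizons of bounded length. With $s=t+m$,
\[
R_{t,m}(w)=\frac12-\frac{wZ}4,\qquad Z=\frac1m\sum_{v\in(t,s]}\Big(a_v\operatorname{clip}\big((A_s^kx)_v\big)+\sigma_v\Big).
\]

Let $\mathcal F_t$ be generated by the data visible at time $t$. These data are a function of the $\sigma_v$ with $v\le t$ and the $z_C$ with $\max C\le t$. We claim that for every fixed $t$ and $m$ with $t+m\le n$, and for each $\varepsilon\in\{-1,1\}$,
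\begin{equation}\label{eq:claim}
\operatorname{Var}(Z\mid\mathcal F_t)\ge c_k/H,\qquad\mathbb P(\varepsilon Z\ge c_k\mid\mathcal F_t)\ge c(k,H)>0 .
\end{equation}

\paragraph{Step 4: short horizons.}
Suppose $m<2T^3$. The sign $\sigma_s$ alone gives conditional variance at least $m^{-2}$. Node $s$ is either not a target or an isolated target with feature zero, so its first summand vanishes. With conditional probability $2^{-m}$, all $\sigma_v$ in the batch equal $\varepsilon$, and then $\varepsilon Z\ge1/m$. This proves Eq.~\eqref{eq:claim} for these horizons.

\paragraph{Step 5: long horizons.}
Suppose $m\ge2T^3$. Let $I_0=\varnothing$, and for $g\in[N]$ define the interval
\[
I_g=\{v\in(t,s]:(T+1)b_g\le s-v\le(T-1)b_{g+1}\}.
\]
Let $g^*$ be the largest index with $I_{g^*}\ne\varnothing$. A node $v$ of the batch outside $I_{g^*-1}\cup I_{g^*}$ falls under one of three cases.
\begin{itemize}
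\item It has $s-v<(T+1)b_1$. There are at most $m/T$ such nodes.
\item It has $(T-1)b_g<s-v<(T+1)b_g$ for some $g\ge2$. By a geometric sum, there are at most $4m/(T-1)$ such nodes.
\item It lies in $I_g$ with $g\le g^*-2$. There are at most $(T-1)b_{g^*-1}\le m/T$ such nodes.
\end{itemize}
Thus $I_{g^*-1}\cup I_{g^*}$ contains all but $10m/T\le\gamma m/8$ nodes of the batch.

One of these two intervals, say $I_g$, has length at least $m/4$. It contains a dyadic interval $B$ with $|B|\ge m/16$. Since $b_g\le m/(T+1)$ and $|B|<Tb_{g+1}\le2^{2H}b_g$, the interval $B$ is a non-root vertex of a stage-$g$ tree.

Condition on all labels and on all values of $M$ except those at $B$ and its descendants in this tree. This determines the data visible at time $t$. By Lemma~\ref{lem:switch}, the sign of a stage-$g$ cell $C\subseteq B$ affects only the summands of the targets in $C$, and it fixes the sign of each of their outputs. Under this conditioning, therefore,
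\[
Z=Z_0+\sum_{C\subseteq B}\theta_Cz_C,\qquad\theta_C\ge\frac{\gamma|C|}{2m},
\]
with constant $Z_0$ and $\theta_C$. Conditioning further on $M_B$ gives the mean $Z_0+M_B\sum_C\theta_C$. By the law of total variance,
\[
\operatorname{Var}(Z\mid\mathcal F_t)\ge\frac{(\gamma/32)^2}{2H}.
\]

For the second part of Eq.~\eqref{eq:claim}, consider the stage-$g$ cells that meet $I_g$, for $g\in\{g^*-1,g^*\}$. There are at most $2^{2H+1}$ of them, and none is contained in $[t]$. Given $\mathcal F_t$ and all non-leaf values of $M$, their signs are independent. With conditional probability at least $\frac12(8H)^{-2^{2H+1}}$, they all equal $\varepsilon$ and $\varepsilon\sum_{v\in(t,s]}\sigma_v\ge0$. The two intervals contain at least $m/4$ targets. On this event Lemma~\ref{lem:switch} gives $\varepsilon Z\ge\gamma/4-\gamma/8$. This completes the proof of Eq.~\eqref{eq:claim}.

\paragraph{Step 6: adaptive learners.}
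Fix the learner's private randomness. The event that it selects $(t,m)$, and its output on that event, are $\mathcal F_t$-measurable. On this event the conditional squared error of its forecast is at least $\operatorname{Var}(Z\mid\mathcal F_t)/16$. Summing over $(t,m)$ gives expected squared error at least $c_k/H$. Since $H\le C_k(1+\ln n/V_k(d))$, this is the bound in (i).

The excess risk of $W$ is $(-WZ)_+/2$. If $V_k(d)\ge\rho\ln n$, then $H$ is bounded in terms of $k$ and $\rho$, and Eq.~\eqref{eq:claim} with $\varepsilon=-W$ gives the bound in (ii). Both bounds hold on average over the random data and the learner's randomness, so each holds for some realization of the data.\qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

Under (c), Theorems~\ref{thm:one} and~\ref{thm:deep} give $\V=o(\log n)$ uniformly over the data. Statement (a) follows from Eq.~\eqref{eq:fixed}, with $\hR_{t,m}$ as the forecast. Statement (b) follows from Theorem~\ref{thm:hybrid}, with the uniform prior and $\lambda\to\infty$ sufficiently slowly.

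For the one-layer GCN, (c) always holds. In the other cases, if (c) fails, then $V_k(d(n))\ge\rho\ln n$ along a subsequence, for some $\rho>0$. Along it $d(n)\to\infty$, and Theorem~\ref{thm:lower} rules out both (a) and (b).\qed

\end{document}
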